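# A fast algorithm for estimating the number of k-colourings of a graph of maximum degree at most k

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a fully polynomial randomised approximation scheme for the number of $k$-colourings of a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, for every $k\ge\Delta$. For relative error $\varepsilon$, and up to factors polylogarithmic in $n/\varepsilon$, it takes time $\varepsilon^{-2}n(n+\min\{m,n^2/k\})$ when $k\ge\Delta+1$, and $k$ times this when $k=\Delta$. For fixed $\varepsilon$ the time is thus nearly quadratic when $\Delta$ is fixed, even at the threshold $k=\Delta$, and nearly linear in the input size when the graph is dense and $k\ge\Delta+1$. The analysis builds on a three-colour inequality of Mizgerd.

**Keywords.** Approximate counting, Brooks' theorem, Graph colouring, Markov chains, Simulated annealing, Spectral gap.

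## 1 A Markov chain on partial colourings

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, degrees $d_v$ and maximum degree $\Delta=\Delta(G)$. Let $\Omega_k(G)$ be the set of its proper colourings with a set $C$ of $k$ colours. To estimate $|\Omega_k(G)|$ we work in a larger space. A *partial colouring* is a map $x:V\to C\cup\{*\}$ under which no edge has both endpoints of the same colour in $C$. Vertices sent to $*$ are *blank*. Given vertex weights $\lambda_v>0$, put $w(x)=\prod_{v:\,x_v=*}\lambda_v$, and let $\pi$ be the distribution proportional to $w$.

For a pair $\alpha$ of colours, an *$\alpha$-component* of $x$ is a component of the subgraph induced by the vertices with colours in $\alpha$. It is an *$\alpha$-tree* if it is a tree. To *flip* it is to exchange the two colours on it. Our continuous-time Markov chain $M(G,k,\lambda)$ has three kinds of move:

(1) for each pair $\alpha$, at rate 1, draw an integer $K\ge1$ with $\Pr(K\ge j)=1/j$, and flip each $\alpha$-tree with at most $K$ vertices independently with probability $\frac12$;

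(2) for each blank vertex $v$ and colour $c$, at rate $\frac12$, give $v$ colour $c$ if no neighbour has it;

(3) for each coloured vertex $v$, at rate $\lambda_v/2$, make $v$ blank.

Moves (1) form Mizgerd's *tree dynamics* [11]. The chain is reversible with respect to $\pi$. It is irreducible, since every state communicates with the all-blank state.

We use this chain to obtain a fully polynomial randomised approximation scheme (fpras) for all $k\ge\Delta$ (Theorem 4). Omitting $\varepsilon^{-2}$ and logarithmic factors, its running time is as follows.

| | $\Delta$ fixed | all graphs | $m=\Omega(n^2)$ |
|---|---|---|---|
| $k\ge\Delta+1$ | $n^2$ | $n^{5/2}$ | $m$ |
| $k=\Delta$ | $n^2$ | $n^3$ | $n^3$ |

The range of $k$ is best possible: for $3\le k<\Delta$ there is no fpras unless $\mathrm{RP}=\mathrm{NP}$, even on bipartite graphs [6].

Jerrum [7] gave an fpras for $k\ge2\Delta+1$ that uses about $nm^2k/(k-2\Delta)$ steps of the Glauber dynamics, and asked about the range $\Delta\le k\le2\Delta$. The ratio $k/\Delta$ was lowered to $11/6$ by Vigoda [13], to $1.809$ by Carlson and Vigoda [3], and, for large $\Delta$, to any constant above 1 by Boban et al. [1]. The closest earlier work is that of Mizgerd [11], who also reports an independent solution by Shao and Shi. For $k\ge\Delta+2$ he bounds the relaxation time of the Glauber dynamics by $O(n\Delta^{c})$, for an unspecified constant $c$, and shows that it can be $\Omega(nk/(k-\Delta))$. He also proves that the tree dynamics has spectral gap at least $(k-\Delta)/2$. For fixed $\Delta$, deterministic schemes are known when $k\ge1.809\Delta$ [5] and when $(k,\Delta)=(4,3)$ [9]. For fixed $\Delta$ and $k\ge65\Delta$ there is a subquadratic fpras [4], which is faster than ours in that range.

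Our main point is that counting need not slow down as the gap closes. For $k>\Delta$ we insert the vertices in batches, arranged so that the gap is small only while the batch is small. This removes all dependence on $k-\Delta$ from the running time. For $k=\Delta$, a blank weight $\lambda$ supplies a gap of $\lambda/2$, while only $O(\lambda n)$ vertices are blank on average. Fewer blanks call for fewer samples, and the two effects cancel.

Blank vertices play the role of monomers in the matching algorithm of Jerrum and Sinclair [8]; they also appear as the vacancy spin of Yin and Zhang [14]. The estimator is the usual product estimator of simulated annealing [12].

## 2 Simulation and approximate counting

For real functions on partial colourings, let $\langle f,g\rangle=\sum_xw(x)f(x)g(x)$. Write $-L$ for the generator of $M(G,k,\lambda)$. Then $L$ is self-adjoint and positive semidefinite, and its kernel consists of the constants. Its least non-zero eigenvalue is the *spectral gap*. If the gap is at least $\gamma$ and the chain starts from a distribution $\nu$, then its variation distance from $\pi$ at time $t$ is at most
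$$\frac12e^{-\gamma t}\Big(\sum_x\frac{\nu(x)^2}{\pi(x)}\Big)^{1/2}.\tag{1}$$

By an *fpras* we mean an algorithm that, given $G$, $k$ and $0<\varepsilon\le1$, runs in time polynomial in the input size and $\varepsilon^{-1}$, and with probability at least $\frac34$ returns a value within a factor $1\pm\varepsilon$ of $|\Omega_k(G)|$. We charge unit time for arithmetic operations and random draws. Throughout, put
$$D=n+\min\{m,\;n^2/k\}.$$

One unit of the chain's time can be simulated with expected work $O(kD)$, as follows. In time $O(n^2+k)$, set up adjacency lists, an adjacency matrix, and a list of the vertices of each colour. Pick each $(v,c)\in V\times C$ at rate 1. If $v$ is blank, attempt move (2) with probability $\frac12$. If $v$ has colour $a\ne c$, perform move (1) for $\alpha=\{a,c\}$, provided that $v$ heads the list of the first colour of $\alpha$ that is in use. Every pair with a colour in use is then updated at rate exactly 1.

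Let $n_c$ be the number of vertices of colour $c$. Move (1) for $\alpha=\{a,b\}$ costs $O(\sum_{v:\,x_v\in\alpha}(1+d_v))$ using the lists, or $O(n_a+n_b+n_an_b)$ using the matrix. An attempt at move (2) costs $O(1+d_v)$ or $O(1+n_c)$, respectively. Summing over $\alpha$ and over $(v,c)$, the work per unit time is $O(kn+km)$ or $O(kn+n^2)$ in every state, and we take the better option.

In our application the weights $\lambda_v$ take at most two values at any time, so each move (3) can be generated in constant time from two arrays of coloured vertices. Every vertex starts blank, so these moves are no more numerous than the moves (2).

## 3 An fpras for k ≥ Δ

We need three lemmas. The first two are proved in Sections 4 and 5.

**Lemma 1** *Let $k\ge3$, and suppose that $k+\lambda_v-d_v\ge\sigma>0$ for every vertex $v$. Then $M(G,k,\lambda)$ has spectral gap at least $\sigma/2$.*

**Lemma 2** *Let $k\ge3$, and let $G$ have maximum degree at most $k$ and contain no $K_{k+1}$. Then $|\Omega_k(G-v)|\le31\,|\Omega_k(G)|$ for every vertex $v$.*

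**Lemma 3** *Let $k>\Delta$ and $n\ge2$. In expected time $O(n^2\ln n)$ one can partition $V$ into $r=O(\ln n)$ batches $B_1,\dots,B_r$ such that the graphs $G_j=G[B_1\cup\dots\cup B_j]$ satisfy*
$$\sum_{j=1}^r\frac{|B_j|}{k-\Delta(G_j)}=O\Big(\frac{n\ln n}{k}\Big).$$

**Proof** If $k\ge2\Delta$, one batch suffices. Otherwise $k<2n$. Let $r$ be the least positive integer with $2^{-r}k<64\ln n$. Independently place each vertex in $B_j$ with probability $2^{-j}$ for $j<r$, and in $B_r$ with the remaining probability $2^{1-r}$.

For $j<r$, a vertex lies outside $G_j$ with probability $p=2^{-j}$, and $pk\ge64\ln n$. By Chernoff's bound, a vertex of degree at least $k/2$ has fewer than $pk/4$ neighbours outside $G_j$ with probability at most $e^{-pk/16}\le n^{-4}$. Hence, with probability at least $\frac34$, we have $k-\Delta(G_j)\ge2^{-j}k/4$ for all $j<r$. On this event the sum in the lemma is at most
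$$\sum_{j<r}\frac{4\cdot2^j|B_j|}{k}+|B_r|.$$
The expectation of this quantity is at most $(4r+128\ln n)n/k$. By Markov's inequality, a trial gives a sum at most four times this bound with probability at least $\frac12$. Each trial can be checked in time $O(r(n+m))$. Repeat until one succeeds, and discard empty batches. $\square$

**Theorem 4** *There is an fpras for the number of $k$-colourings of a graph of maximum degree $\Delta\le k$. With $D=n+\min\{m,n^2/k\}$, its running time is*
$$O\Big(\frac{nD}{\varepsilon^2}\ln^5\frac n\varepsilon\Big)\quad\text{if }k\ge\Delta+1,\qquad\qquad O\Big(\frac{knD}{\varepsilon^2}\ln^3\frac n\varepsilon\Big)\quad\text{if }k=\Delta.$$
*The implied constants are absolute.*

The table in Section 1 follows because $m\le nk/2$, which gives $D=O(n^{3/2})$.

**Proof** If $k\le2$, we count exactly in linear time. If $G$ contains $K_{k+1}$, necessarily as a component, the answer is 0. If $k\ge2m/\varepsilon$, the union bound gives $|\Omega_k(G)|\ge(1-\varepsilon/2)k^n$, and we return $k^n$. Assume that none of these holds. Then $k<n^2/\varepsilon$, and Lemma 2 applies to every induced subgraph of $G$.

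If $k>\Delta$, take the batches of Lemma 3. If $k=\Delta$, take $r=1$ and $B_1=V$. Put
$$\ell=\ln\frac n\varepsilon,\qquad\Lambda=\frac{16nk}\varepsilon,\qquad J=\Big\lceil\log_2\frac{8000n^2k}{\varepsilon^2}\Big\rceil,\qquad\tau=2^{-J}\Lambda.$$
Then $r,J=O(\ell)$ and $\varepsilon/(1000n)<\tau\le\varepsilon/(500n)$.

*The algorithm.* There are $r$ rounds. Round $j$ works on $G_j$. The earlier batches have blank weight $\tau$, and the vertices of $B_j$ have a common weight $\lambda$, which is lowered from $\Lambda$ to $\tau$. Let $Z_j(\lambda)$ be the total weight of the partial colourings of $G_j$, with $Z_0=1$. Let $H$ be the number of blank vertices in $B_j$. Define
$$h_j(\lambda)=\begin{cases}|B_j|&\text{if }k>\Delta,\\ n\min\{1,31\lambda\}&\text{if }k=\Delta,\end{cases}\qquad\sigma_j(\lambda)=\begin{cases}k-\Delta(G_j)&\text{if }k>\Delta,\\ \lambda&\text{if }k=\Delta.\end{cases}$$
By Lemma 1 the gap is at least $\sigma_j(\lambda)/2$. Also, with the expectation taken in the stationary distribution,
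$$0\le\frac{d\ln Z_j}{d\ln\lambda}=\operatorname{Exp}H\le h_j(\lambda).\tag{2}$$
For $k>\Delta$ this is trivial. For $k=\Delta$, fix the set of blank vertices other than $v$ and apply Lemma 2: the odds that $v$ is blank are at most $31\lambda$.

A round consists of $J$ phases, each of which halves $\lambda$. A phase starting at the value $\Lambda'$ takes $M=1+\lfloor100rJh_j(\Lambda')/\varepsilon^2\rfloor$ steps. Each step multiplies $\lambda$ by $e^{-\delta}$, where $\delta=(\ln2)/M$. Thus
$$\delta\,h_j(\Lambda')\le\frac{\varepsilon^2}{100rJ}.\tag{3}$$
Each value of $\lambda$ visited in a round, including $\Lambda$ and $\tau$, is a *stage*. The total number of stages is $N=O(n\ell^3/\varepsilon^2)$.

In each stage we run the chain for time
$$\frac2{\sigma_j(\lambda)}\ln\big(20N\sqrt{n+1}\big),$$
starting from the state left by the previous stage. At the start of a round, the new batch is added with all its vertices blank. At the end of every stage except the last of its round, we record $W=e^{-\delta H}$, where $e^{-\delta}\lambda$ is the next value of $\lambda$. The output is $Y=\Lambda^n\prod W$, the product being over all recorded values.

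*Independent samples.* Suppose first that the recorded values of $H$ are independent and have their stationary distributions. Then $\operatorname{Exp}W=Z_j(e^{-\delta}\lambda)/Z_j(\lambda)$, so
$$\operatorname{Exp}Y=\prod_{j=1}^r\frac{\Lambda^{|B_j|}Z_j(\tau)}{Z_j(\Lambda)}.$$
Clearly
$$\Lambda^{|B_j|}Z_{j-1}(\tau)\le Z_j(\Lambda)\le(\Lambda+k)^{|B_j|}Z_{j-1}(\tau),\tag{4}$$
and Lemma 2 gives
$$|\Omega_k(G)|\le Z_r(\tau)=\sum_{U\subseteq V}\tau^{|U|}|\Omega_k(G-U)|\le(1+31\tau)^n|\Omega_k(G)|.$$
Hence $\operatorname{Exp}Y$ is within a factor $e^{\pm\varepsilon/16}$ of $|\Omega_k(G)|$.

For the variance, consider one phase and put $\Phi(t)=\ln Z_j(e^{-t\delta}\Lambda')$. The phase contributes to $\ln\big(\operatorname{Exp}Y^2/(\operatorname{Exp}Y)^2\big)$ the amount
$$\sum_{t=0}^{M-1}\big(\Phi(t)-2\Phi(t+1)+\Phi(t+2)\big)=\big(\Phi(0)-\Phi(1)\big)-\big(\Phi(M)-\Phi(M+1)\big).$$
By (2) and (3), this is at most $\varepsilon^2/(100rJ)$. There are $rJ$ phases, so $\operatorname{Var}Y\le(\varepsilon^2/50)(\operatorname{Exp}Y)^2$. By Chebyshev's inequality, $Y$ is within a factor $1\pm\varepsilon/2$ of its mean, and hence within $1\pm\varepsilon$ of $|\Omega_k(G)|$, with probability at least $0.92$.

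*The actual samples.* We claim that each stage adds at most $1/(20N)$ to the variation distance from the ideal situation, in which the current state is stationary and independent of all values recorded in earlier stages.

Let $\pi$ be the stationary distribution of a stage. If the stage opens a round, the ideal incoming state has distribution $\pi(\,\cdot\mid H=|B_j|)$. By (4), $\pi(H=|B_j|)\ge e^{-\varepsilon/16}\ge\frac12$, and the claim follows from (1).

Otherwise let $\pi'$ belong to the preceding stage, with weight $\lambda'=e^\delta\lambda$. The ratio $\pi'/\pi$ depends only on $H$. So, given the recorded values, the last of which has $H=i$, the ideal incoming state has distribution $\pi(\,\cdot\mid H=i)$. Since $h_j(2\Lambda')\le2h_j(\Lambda')$, inequalities (2) and (3) give
$$\sum_i\frac{\pi'(H=i)^2}{\pi(H=i)}=\frac{Z_j(e^\delta\lambda')Z_j(\lambda)}{Z_j(\lambda')^2}\le\frac{Z_j(e^\delta\lambda')}{Z_j(\lambda')}\le2.$$
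By (1) and Cauchy–Schwarz, the distance added is at most
$$\frac1{40N\sqrt{n+1}}\sum_{i}\frac{\pi'(H=i)}{\sqrt{\pi(H=i)}}\le\frac{\sqrt2}{40N}.$$
This proves the claim. The algorithm therefore succeeds with probability at least $0.87$.

*Running time.* A stage lasts $O(\ell/\sigma_j(\lambda))$ units of the chain's time. Suppose that $k>\Delta$. Then $1/\sigma_j\le2n/k$, because $\sigma_j\ge1$ always and $\sigma_j\ge k/2$ when $k>2n$. By Lemma 3, the total duration is
$$O\Big(\ell J\sum_{j=1}^r\frac{1+rJ|B_j|/\varepsilon^2}{\sigma_j}\Big)=O\Big(\frac{n\ell^5}{k\varepsilon^2}\Big).$$
Suppose that $k=\Delta$. A phase starting at $\Lambda'$ has $O(1+Jn\Lambda'/\varepsilon^2)$ stages, each of duration $O(\ell/\Lambda')$, and $1/\Lambda'=O(n/\varepsilon)$. So the total duration is $O(n\ell^3/\varepsilon^2)$.

Multiplying by $O(kD)$ gives the stated bounds in expectation. These bounds also absorb the set-up, the $O(n)$ overhead per round and the $O(1)$ overhead per stage. Stopping the algorithm at ten times the bound on its expected time makes the bound unconditional, and leaves success probability at least $0.77$. $\square$

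## 4 Rapid mixing

We prove Lemma 1 by showing that $\|Lf\|^2\ge(\sigma/2)\langle f,Lf\rangle$ for every $f$. This is the Bochner method (see [2]). The treatment of moves (1) is Mizgerd's. What we add is that his inequality also controls their interaction with moves (2) and (3), for arbitrary real weights.

Fix a linear order $\prec$ on vertex sets in which smaller sets come first. At a state having $T$ as an $\alpha$-tree, let $P_T$ be the operator that averages over flipping $T$ or not, and set
$$Q_{\alpha,T}=(I-P_T)\prod_{T'\prec T}P_{T'},$$
the product being over the $\alpha$-trees $T'$ of that state. At all other states let $Q_{\alpha,T}f=0$. For fixed $\alpha$ these are mutually orthogonal projections, and $\sum_{|T|\le K}Q_{\alpha,T}=I-\prod_{|T|\le K}P_T$. Hence move (1) for $\alpha$ contributes to $L$ the operator
$$L_\alpha=\sum_T\frac1{|T|}Q_{\alpha,T}.$$

**Lemma 5** (Mizgerd [11, Lemma 2.2]) *Let $F$ be a 3-colourable graph with some vertices marked. On the proper 3-colourings of $F$, each of weight 1, define $Q_{\alpha,T}$ and $L_\alpha$ as above, but ignoring all $\alpha$-trees that contain a marked vertex. Let $\partial_FT$ be the set of edges of $F$ leaving $T$. Then, for every $f$,*
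$$\Big\|\sum_\alpha L_\alpha f\Big\|^2\ge\sum_{\alpha,T}\frac{|T|+2-|\partial_FT|}{2|T|^2}\,\|Q_{\alpha,T}f\|^2.$$

(In [11], $\|Q_{\alpha,T}f\|^2$ is written as a sum of squared Fourier coefficients.) Subtracting the diagonal terms gives
$$\sum_{\alpha\ne\beta}\langle L_\alpha f,L_\beta f\rangle\ge\sum_{\alpha,T}\frac{|T|-|\partial_FT|}{2|T|^2}\,\|Q_{\alpha,T}f\|^2,\tag{5}$$
where the left side runs over ordered pairs. None of these operators changes the colour of a marked vertex. So we may prescribe those colours, by extending $f$ by zero.

**Proof of Lemma 1** If $v$ is blank in $x$ and no neighbour has colour $c$, let $x^{v,c}$ be the result of giving $v$ that colour, and put $g_{v,c}(x)=f(x^{v,c})-f(x)$. Otherwise put $g_{v,c}(x)=0$. The moves between such states $x$ and $x^{v,c}$ contribute to $L$ an operator $L_{v,c}$ with
$$L_{v,c}f(x)=-\tfrac12g_{v,c}(x),\qquad L_{v,c}f(x^{v,c})=\tfrac12\lambda_v\,g_{v,c}(x),$$
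and $L_{v,c}f=0$ elsewhere. Then $L=\sum_\alpha L_\alpha+\sum_{v,c}L_{v,c}$, and every summand is self-adjoint and positive semidefinite.

For expressions $\psi=\psi(x,T)$ and $\varphi=\varphi(x,v)$, abbreviate
$$[\psi]=\sum_{\alpha,T,x}w(x)\frac{(Q_{\alpha,T}f(x))^2}{2|T|^2}\,\psi,\qquad\{\varphi\}=\frac14\sum_{v,c,x}w(x)\,g_{v,c}(x)^2\,\varphi.$$
Since $w(x)=\lambda_vw(x^{v,c})$, we have
$$\langle f,Lf\rangle=2\big[\,|T|\,\big]+2\{1\}.\tag{6}$$
Let $e_C(T)$ count the edges from $T$ to coloured vertices outside $T$, and $e_*(T)$ those from $T$ to blank vertices. Let $e_C(v)$ and $e_*(v)$ count the coloured and the blank neighbours of $v$.

Expand $\|Lf\|^2$ as a sum over ordered pairs of summands of $L$. The following pairs commute, since neither operator affects the moves available to the other:

- $L_\alpha$ and $L_\beta$, when $\alpha\cap\beta=\varnothing$;
- $L_\alpha$ and $L_{v,c}$, when $c\notin\alpha$;
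- $L_{u,c}$ and $L_{v,c'}$, when $u\ne v$ and either $uv\notin E$ or $c\ne c'$.

Commuting positive semidefinite operators have a positive semidefinite product, so we may drop these terms. The rest fall into three groups.

*(a) The terms $\langle L_\alpha f,L_\beta f\rangle$ with $\alpha\cap\beta\neq\varnothing$.* The diagonal terms sum to $[2]$. For a triple $\Gamma$ of colours, fix the set of vertices with colours in $\Gamma$ and the state elsewhere. The consistent states have equal weight, and are the 3-colourings of the subgraph induced by that set. Apply (5) to this subgraph, with no marks. For $\alpha\subset\Gamma$, the edges leaving an $\alpha$-tree are those to the third colour of $\Gamma$. Each $\alpha$ lies in $k-2$ triples, and two distinct intersecting pairs lie in exactly one. Summing, group (a) is at least
$$\big[\,2+(k-2)|T|-e_C(T)\,\big].\tag{7}$$

*(b) The terms pairing $L_\alpha$ with $L_{v,c}$ for $c\in\alpha$, and $L_{v,c}$ with $L_{v,c'}$ for $c\ne c'$.* Fix $v$ and $\alpha=\{a,b\}$. Divide the states with $x_v\in\{a,b,*\}$ into classes, by fixing the set $A$ of vertices other than $v$ with colours in $\alpha$, and the state outside $A\cup\{v\}$.

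Form $F$ from $G[A\cup\{v\}]$ by adding one marked vertex $z$ adjacent to all of $A$. The states of the class are precisely the proper colourings of $F$ by $\{a,b,*\}$ in which $z$ has colour $*$. In these colourings the $\alpha$-trees of $F$ are those of $G$. If $e(v,T)$ counts the edges from $v$ to such a tree $T$, then
$$|T|-|\partial_FT|=\mathbf 1_{v\in T}-\mathbf 1_{x_v=*}\,e(v,T).$$
The only possible unmarked $\{a,*\}$-tree is $\{v\}$. It occurs exactly at the states on which $L_{v,a}$ acts, and then $|\partial_F\{v\}|$ is the number $t_b$ of neighbours of $v$ coloured $b$. Thus the operator for the pair $\{a,*\}$ is $L'_{v,a}$, where the prime means that $\lambda_v$ is replaced by 1. The same holds with $a$ and $b$ exchanged. With all sums over $x$ restricted to the class, (5) reads
$$\begin{aligned}&2\sum_xL_\alpha f\cdot(L'_{v,a}f+L'_{v,b}f)+\frac12\sum_xg_{v,a}\,g_{v,b}\\&\quad\ge\sum_{x,T}\frac{\mathbf 1_{v\in T}-\mathbf 1_{x_v=*}\,e(v,T)}{2|T|^2}(Q_{\alpha,T}f)^2+\frac14\sum_x\big((1-t_b)g_{v,a}^2+(1-t_a)g_{v,b}^2\big).\end{aligned}$$

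Multiply by the weight $w_0$ shared by the states of the class in which $v$ is blank. The other states of the class have weight $w_0/\lambda_v$. Hence $w_0L'_{v,c}f(x)=w(x)L_{v,c}f(x)$ throughout the class for $c\in\alpha$, and $w_0\mathbf 1_{v\in T}=\lambda_vw(x)\mathbf 1_{v\in T}$ whenever $T$ is an $\alpha$-tree of $x$. Moreover $\langle L_{v,a}f,L_{v,b}f\rangle=\frac14\sum_xw(x)g_{v,a}g_{v,b}$. So, on summing over all classes, all $\alpha$ and all $v$, the left side becomes exactly group (b). The right side becomes
$$\Big[\sum_{v\in T}\lambda_v-e_*(T)\Big]+\big\{k-1-e_C(v)\big\},\tag{8}$$
where we used that $\sum_{b\ne a}(1-t_b)=k-1-e_C(v)$ whenever $g_{v,a}\ne0$.

*(c) The terms $\langle L_{u,c}f,L_{v,c}f\rangle$ with $u=v$ or $uv\in E$.* The diagonal terms sum to $\{\lambda_v+1\}$. If $uv\in E$, then $L_{u,c}f$ and $L_{v,c}f$ can both be non-zero only where $u$ and $v$ are both blank. There their product is $\frac14g_{u,c}g_{v,c}\ge-\frac18(g_{u,c}^2+g_{v,c}^2)$. So group (c) is at least
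$$\big\{\lambda_v+1-e_*(v)\big\}.\tag{9}$$

An $\alpha$-tree satisfies $\sum_{v\in T}d_v=2(|T|-1)+e_C(T)+e_*(T)$, and a vertex satisfies $d_v=e_C(v)+e_*(v)$. Adding (7), (8) and (9), and then using (6),
$$\|Lf\|^2\ge\Big[\sum_{v\in T}(k+\lambda_v-d_v)\Big]+\big\{k+\lambda_v-d_v\big\}\ge\frac\sigma2\langle f,Lf\rangle.$$
Hence every non-zero eigenvalue of $L$ is at least $\sigma/2$. $\square$

## 5 Deleting a vertex

Lemma 2 is a counting version of the Kempe-chain proof of Brooks' theorem by Melnikov and Vizing [10]. Some care is needed to obtain a constant independent of $k$.

**Proof of Lemma 2** Let $S$ be the neighbourhood of $v$. If $|S|<k$, every colouring of $G-v$ extends to $G$, so assume $|S|=k$. From now on all colourings are of $G-v$. A colouring is *open* if some colour is missing from $S$. Otherwise it is *blocked*, and each colour appears on $S$ exactly once. Let $R$ be the number of open colourings. Since $R\le|\Omega_k(G)|$, it suffices to show that at most $30R$ colourings are blocked.

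A vertex is *frozen* if it sees all $k-1$ other colours on its neighbours in $G-v$. A frozen vertex sees no colour three times, and at most one colour twice. A frozen vertex of $S$ sees each other colour exactly once. A blocked colouring is *tight* if all of $S$ is frozen. For a tight colouring $x$ and distinct $p,q\in S$, call $(p,q)$ *rigid* if the $\{x_p,x_q\}$-component of $p$ is a path of frozen vertices with ends $p$ and $q$. We use three counts.

(i) *At most $2R$ blocked colourings are not tight.* Recolour a non-frozen vertex of $S$. The result is open, with one colour missing from $S$ and one repeated. The original is recovered by giving the missing colour to one of two vertices.

(ii) *There are at most $2R$ triples $(x,p,q)$ with $x$ tight and $q$ outside the $\{x_p,x_q\}$-component of $p$.* Flip that component. The result is open, and determines the triple up to the order of the two vertices of $S$ that share a colour.

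(iii) *There are at most $2kR$ triples $(x,p,q)$ with $x$ tight and $(p,q)$ not rigid.* Put $\alpha=\{x_p,x_q\}$. Walk from $p$ along vertices with colours in $\alpha$, without backtracking, for as long as the current vertex is frozen and the walk can continue. The walk is forced and traces a path. It cannot reach $q$, since it would stop there and the pair would be rigid. If it stops at a frozen vertex, the path is a whole $\alpha$-component, and we flip it. If it stops at a non-frozen vertex $t$, then $t\notin S$, and $t$ can be recoloured outside $\alpha$. We do so and flip the rest of the path, which is now a whole $\alpha$-component.

In both cases the result is open, with $x_p$ missing from $S$ and with $p,q$ sharing a colour. To recover the triple, choose which of these two vertices is $p$; this determines the flipped path. Then either there is no $t$, or $t$ is one of at most $k-1$ neighbours of the last vertex of that path, and its old colour is determined. This proves (iii).

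It remains to bound the number of tight colourings by $28R$. Suppose first that $S$ contains an induced path $u,z,u'$, and fix one. In a tight colouring $x$, give $u$ and $u'$ the colour $x_z$, and give $z$ the colour $x_{u'}$. The result is proper, misses $x_u$ on $S$, and determines $x$. So there are at most $R$ tight colourings.

Otherwise $S$ induces a disjoint union of cliques. There are at least two, since $G$ contains no $K_{k+1}$. Fix $u$ in a smallest one, so that $u$ has at least $k/2$ non-neighbours in $S$. By (iii), there are at most $4R$ tight colourings in which $u$ forms a rigid pair with none of these.

For each remaining tight colouring $x$, choose a non-neighbour $u'\in S$ with $(u,u')$ rigid. Put $a=x_u$ and $b=x_{u'}$. Let $\Pi$ be the $\{a,b\}$-path from $u$ to $u'$, and let $y\ne u'$ be its second vertex. We count the pairs $(x,q)$ with $q\in S\setminus\{u,u'\}$, writing $c=x_q$. By (iii), at most $2kR$ of them have $(u,q)$ not rigid.

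For the others, flip the $\{a,c\}$-path from $u$ to $q$. This gives a blocked colouring $x'$, and $(x',q)$ determines $x$. The flipped path meets $\Pi$ only in $u$, because any other common vertex would be frozen and see both $b$ and $c$ twice. So $\Pi-u$ keeps its colours. There are three possibilities.

- The colouring $x'$ is not tight. By (i), this accounts for at most $2kR$ pairs.
- It is tight and $(u',q)$ is not rigid in $x'$. By (iii), this accounts for at most $2kR$ pairs.
- It is tight and $(u',q)$ is rigid in $x'$. The $\{a,b\}$-path from $u'$ to $q$ contains $\Pi-u$, so $y$ is an interior vertex of it. Hence $y$ is frozen and sees $a$ twice, so its only neighbour of colour $c$ is $u$. The $\{b,c\}$-component of $u$ in $x'$ is therefore $\{u,y\}$, which misses $u'$. By (ii), there are at most $2R$ choices for $(x',u')$, and so at most $2kR$ pairs.

Each $x$ occurs in $k-2$ pairs, so the remaining tight colourings number at most $8kR/(k-2)\le24R$. Together with the earlier $4R$, this gives $28R$. $\square$

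## 6 Open questions

At $k=\Delta$ our bound exceeds the one for $k>\Delta$ by a factor of about $k$, which matters only when the degree grows. The loss comes from vertices in near-cliques, for which the ratio in Lemma 2 is of constant order rather than of order $1/k$. A spectral gap bound that takes account of triangles might remove it.

Our scheme is randomised, and we do not obtain a deterministic polynomial-time scheme for $k$ close to $\Delta$. Nor do we know whether the subquadratic running time of [4] can be extended to all $k\ge\Delta$ when $\Delta$ is fixed.
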